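\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Succ}{\mathrm{SUCCESS}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Learning Properties of Non-IID Quantum States\\ With Exponentially Small Error}
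\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi, Kueng, Markham and Oufkir showed that an algorithm which learns a robust property from $k$ i.i.d.\ copies of a $d$-dimensional state can be adapted to arbitrarily correlated inputs, using $O(k^3d^2\log(d)/(\eps^2\delta^2))$ systems for precision $\eps$ and additional error probability $\delta$. We make the error probability exponentially small. For decision and estimation tasks at fixed precision, $O(kd\sqrt{\log d}+d\sqrt{\log(1/\delta)}+\log(1/\delta))$ systems suffice, even if the original algorithm is collective and fails one time in three. The guarantee survives an adversary with quantum side information, and one measurement serves all tasks. Among protocols with such a measurement, the bound is optimal up to logarithms for $k\le\sqrt d$. We also determine the role of the robustness assumption: it can be removed from the general theorem for every task, with a smaller error and no loss of precision, but it is indispensable for an overhead logarithmic in $d$. The proofs replace de Finetti theorems by an exact Gaussian symmetrization identity for permutation invariant states.
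\end{abstract}

\section{Introduction}

Procedures for testing and characterizing quantum devices are usually analyzed for independent and identically distributed (i.i.d.) copies of a state. A drifting source does not provide such copies, and a dishonest one has every reason not to. Fawzi, Kueng, Markham and Oufkir~\cite{FKMO} formulated learning without this assumption: the learner measures some of the systems and makes a statement about the conditional state of one that was held out. Their general theorem adapts any i.i.d.\ algorithm to $N$ correlated systems, at the price of an additional error probability that decays as $N^{-1/2}$.

Against a dishonest source one wants a negligible error probability, and this rate is then very costly. Repeating the protocol is not an evident remedy. Every repetition changes the conditional state that is being predicted, and the set of states for which a prediction is right need not be convex. The scaling in the error parameters is one of the issues left open in~\cite{FKMO}. Another is the significance of the robustness assumption imposed on the task.

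This paper addresses both. We obtain an \emph{exponentially small error probability} from a number of systems that is nearly linear in the dimension (Theorem~\ref{thm:main}). We also obtain a general theorem that needs \emph{no robustness assumption} (Theorem~\ref{thm:general}). Both rest on one fact: for a suitable measurement and any source, the difference between the estimate and the conditional state is controlled by a Gaussian matrix (Theorem~\ref{thm:gauss}). Theorem~\ref{thm:lower} gives the corresponding limitations.

\section{Results}

We recall the model, state the upper bounds and the tool behind them, and then turn to lower bounds and examples. Throughout, $N,d\ge2$, logarithms are natural, and $C$ denotes a sufficiently large absolute constant that may change from line to line.

\subsection{Evaluating a learning algorithm}

We work in the model of~\cite{FKMO}. The systems $A_1,\dots,A_N$, each of dimension $d$, are secretly shuffled, so their state $\rho$ is permutation invariant. A task is a family of sets $\Succ_\eps$ of pairs (prediction, state). It is \emph{robust} if $(p,\sigma)\in\Succ_\eps$ and $\|\sigma-\sigma'\|_1\le\eps'$ imply $(p,\sigma')\in\Succ_{\eps+\eps'}$. An algorithm $\cB$ measures $A_1\cdots A_{N-1}$ and returns a prediction $p$ together with calibration data $c$. The \emph{test state} $\xi=\rho^{A_N}_{c,p}$ is the state of $A_N$ given this output, and
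\[
\delta_\cB(N,\rho,\eps)=\bP\big[(p,\xi)\notin\Succ_\eps\big].
\]
An i.i.d.\ algorithm $\cA$ is an arbitrary measurement on $k$ copies. We write $\delta_\cA(k,\eps)$ for its worst error probability over inputs $\sigma^{\otimes k}$.

Our results have two further features. First, they mostly hold \emph{with side information}. This means that the source keeps a quantum system $E$, is told $(c,p)$, and then measures $E$ as it likes, obtaining $\omega$; the test state is now $\xi=\rho^{A_N}_{c,p,\omega}$. Second, our algorithms are \emph{blind}: the measurement depends only on $N$ and $d$, and the task and $\cA$ enter only the classical post-processing.

\begin{definition}[Decision and estimation tasks]
A \emph{decision task} assigns a label $f(\sigma)$ to each state in some set, called the promise. We put $(p,\sigma)\in\Succ_0$ if $\sigma$ is outside the promise or $p=f(\sigma)$. We put $(p,\sigma)\in\Succ_\eps$ if $(p,\sigma')\in\Succ_0$ for some state $\sigma'$ with $\|\sigma-\sigma'\|_1\le\eps$.

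An \emph{estimation task} is given by a map $f$ from all states to a metric space, with $(p,\sigma)\in\Succ_\eps$ if $\dist(p,f(\sigma))\le\eps$. It is robust exactly when $f$ is $1$-Lipschitz for $\|\cdot\|_1$.
\end{definition}

Verification and testing problems are decision tasks. State tomography, shadow tomography and fidelity estimation are estimation tasks. Thus all the applications in~\cite{FKMO} are of these two kinds.

\subsection{Adapting an i.i.d.\ algorithm with high confidence}

For robust tasks, \cite[Theorem 2.1]{FKMO} provides an algorithm with
\begin{equation}\label{eq:old}
\delta_\cB(N,\rho,2\eps)\le\delta_\cA(k,\eps)+O\left(\sqrt{\frac{k^3d^2\log d}{N\eps^2}}\right).
\end{equation}
Our bounds involve the effective sample size
\[
\Neff=\frac{N^2}{N+d^2},\qquad \tfrac12\min\{N,N^2/d^2\}\le\Neff\le\min\{N,N^2/d^2\}.
\]

\begin{theorem}[Exponentially small error in the non-i.i.d.\ setting]\label{thm:main}
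Let $0<\eps\le1$. Consider a decision task with $\delta_\cA(k,0)\le1/3$, or a robust estimation task with $\delta_\cA(k,\eps)\le1/3$. If $N\ge Ckd\sqrt{\log d}/\eps^{3/2}$, there is a blind algorithm $\cB$ such that for every input $\rho$, with side information,
\[
\delta_\cB(N,\rho,5\eps)\le3\exp\left(-\eps^2\Neff/C\right).
\]
For decision tasks, $5\eps$ may be replaced by $\eps$.
\end{theorem}

An error probability $\delta$ is therefore reached with
\begin{equation}\label{eq:copies}
N=O\left(\frac{kd\sqrt{\log d}}{\eps^{3/2}}+\frac{d\sqrt{\log(1/\delta)}}{\eps}+\frac{\log(1/\delta)}{\eps^2}\right)
\end{equation}
systems. The cost of the confidence is additive and does not depend on $k$.

The next theorem covers arbitrary tasks and dispenses with robustness.

\begin{theorem}[General tasks in the non-i.i.d.\ setting]\label{thm:general}
Let $0<\eps\le1$. In each case below, a blind algorithm $\cB$ satisfies the bound for every input $\rho$.
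\begin{enumerate}
\item[(a)] For every task, robust or not,
\[
\delta_\cB(N,\rho,\eps)\le\delta_\cA(k,\eps)+C\sqrt{\frac{k^2d\,\min\{d,\;k\log(2k)\}}{\Neff}}.
\]
\item[(b)] For every robust task and $N\ge Cd^2/\eps^2$, we have $\delta_\cB(N,\rho,2\eps)\le\delta_\cA(k,\eps)+3e^{-\eps^2N/C}$.
\item[(c)] Let $N\ge Ck^{5/2}d\sqrt{\log d}$. A decision task with $\delta_\cA(k,0)\le1/3$ is solved at precision $0$, and any estimation task with $\delta_\cA(k,\eps)\le1/3$, robust or not, is solved at precision $5\eps$. The error probability, with side information, is at most $3\exp(-\Neff/(Ck^2))$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:old} has content only for $N=\Omega(d^2/\eps^2)$. In that range, part (a) gives the smaller term $O(kd/\sqrt N)$, under a weaker hypothesis and without doubling $\eps$. Part (b) keeps the hypothesis of \eqref{eq:old} and makes its error term exponentially small. For fixed $k$, part (a) is already useful at $N=O(d^{3/2})$.

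All of these algorithms begin with the same measurement (Algorithm~\ref{alg}), which produces a Hermitian matrix $\widehat X$. Let $g$ be a $d\times d$ matrix of independent standard complex Gaussians. For a seminorm $\|\cdot\|$ on Hermitian matrices and a complex matrix $Y$, define the widths
\[
w(Y)=\E\,\|Yg^\dagger+gY^\dagger\|,\qquad w_1=\max_{\|Y\|_2\le1}w(Y),\qquad w_2=\E\,w(g'),
\]
where $g'$ is an independent copy of $g$. Since $\E\|g'\|_2\le d$, we have $w_2\le d\,w_1$.

\begin{theorem}[Gaussian bound for the test state]\label{thm:gauss}
Let $\|\cdot\|\le\|\cdot\|_1$ be a seminorm and $1\le t\le N$. For every input $\rho$, with side information, Algorithm~\ref{alg} satisfies
\[
\Big(\E\,\|\widehat X-\xi\|^t\Big)^{1/t}\le C\left(\frac{w_1}{\sqrt N}+\frac{w_2}{N}+\sqrt{\frac{t}{\Neff}}\right).
\]
\end{theorem}

For $N\ll d^2$, the matrix $\widehat X$ is far from $\xi$ in trace norm. To prove Theorem~\ref{thm:main} we construct a much weaker seminorm, with widths nearly independent of the number of parameters of a state, that still determines the answer of $\cA$.

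\subsection{Limits of the adaptation}

The following bounds hold even without side information.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $\eps_0>0$ and $k_0$ such that the following holds for all large even $d$, all $k\ge k_0$ and $\delta\le1/3$.
\begin{enumerate}
\item[(a)] Suppose that every robust estimation task admitting an algorithm with $\delta_\cA(k,\eps_0)\le1/3$ admits one with $\sup_\rho\delta_\cB(N,\rho,5\eps_0)\le\delta$. Then $N\ge d/2$.
\item[(b)] If moreover these algorithms $\cB$ all use the same measurement, then
\[
\Neff\ge\frac{\min\{k^2,d\}+\log(1/\delta)}{C\log d}.
\]
\item[(c)] For each fixed $\alpha\in(0,1)$ there is a non-robust task, solved with error $\alpha$ by a basis measurement of one copy, for which error $1/5$ on all permutation invariant inputs requires $N=\Omega(d)$. If one measurement has to serve all unitary rotations of this task, then $N=\Omega(d^{3/2}/\sqrt{\log d})$.
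\end{enumerate}
\end{theorem}

By (a), the exponent of $d$ in Theorem~\ref{thm:main} is optimal. By (b), at precision $\eps_0$ and for $k\le\sqrt d$, all three terms of \eqref{eq:copies} are optimal for blind algorithms up to factors of $\log d$. By (c), so is the threshold $d^{3/2}$ in Theorem~\ref{thm:general}(a). Part (c) also shows that the overhead logarithmic in $d$ proved in \cite[Theorem 2.3]{FKMO} for non-adaptive single-copy algorithms fails without robustness.

\subsection{Applications: tomography and nonlinear shadows}

With the trace norm, Theorem~\ref{thm:gauss} gives tomography of the test state from $O((d^2+\log(1/\delta))/\eps^2)$ systems (Section~\ref{sec:general}). This is the optimal i.i.d.\ rate~\cite{PSTW}. The single-copy protocol of~\cite{FKMO} uses $\tilde O(d^6/(\eps^6\delta^2))$ systems.

Since the measurement is blind, its record can be reused like a classical shadow~\cite{HKP}. With the number of systems in \eqref{eq:copies}, one record simultaneously solves any $d^k$ tasks as in Theorem~\ref{thm:main} that are chosen independently of it (Remark~\ref{rem:many}). These tasks may concern nonlinear properties such as the purities of subsystems.

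\section{Discussion}

\subsection{Related work}

\paragraph{De Finetti theorems.}
The closest work is~\cite{FKMO}, whose proof of \eqref{eq:old} builds on the information-theoretic de Finetti theorems of~\cite{BH,BBFS}. Jeronimo, Wu and Xu~\cite{JWX} recently improved the error $O(kd^2/N)$ of~\cite{CKMR} to the optimal $O(kd/N)$. Their theorem approximates a marginal by a mixture of i.i.d.\ states. It does not provide a measurement that identifies a component of the mixture, and its error is necessarily polynomial. Exponentially small errors appear in Renner's de Finetti theorem~\cite{Renner}, in its operator form~\cite{YBD}, and in the confidence regions of Christandl and Renner~\cite{CR}. These bounds carry a prefactor comparable to the dimension of a symmetric subspace over $\mathbb C^{d^2}$, and so concern $N\gtrsim d^2$. Theorem~\ref{thm:general}(b) belongs to that regime and is close in spirit to~\cite{CR}. Theorem~\ref{thm:main} applies far below it.

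\paragraph{Other models of non-i.i.d.\ learning.}
Hypothesis testing for independent but non-identical copies is studied in~\cite{DFMO}. Zambrano~\cite{Zambrano} treats single-copy tomography and classical shadows for the time-averaged state of a non-i.i.d.\ source. These are results about specific tasks, with a different target state.

\paragraph{Collective estimators.}
Our measurement is not new. Up to a random rescaling of the outcome, it is a pretty good measurement of the kind introduced for tomography by Haah et al.~\cite{HHJWY}. Pelecanos, Spilecki, Tang and Wright~\cite{PSTW} identified it with pure state estimation after the random purification of~\cite{TWZ}. Building on~\cite{GPS}, they computed the first two moments of the debiased estimate on i.i.d.\ inputs. Lemma~\ref{lem:meas} is a version of their identification and first moment. Svetlichnyy~\cite{Svet} proves lower bounds for classical shadows with collective measurements by limiting the concentration of the posterior, as we also do.

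\paragraph{Techniques.}
Comparing a sample with a ghost sample goes back to Vapnik and Chervonenkis~\cite{VC}. Lemma~\ref{lem:sym} combines this idea with the textbook action of a beam splitter on coherent states. Our lower bounds use rectangular Young diagrams, as do the examples in~\cite{CKMR}, together with Sugita's bound on moments of Husimi functions~\cite{Sugita}.

\subsection{Future directions}

Our measurement is entangled across about $N/2$ systems, and we make no claim about the running time of the post-processing. For robust tasks with non-adaptive single-copy algorithms and moderate $\delta$, \cite[Theorem 2.3]{FKMO} remains better in its dependence on $d$. We have not optimized the power of $\eps$ or the factor $5$ in Theorem~\ref{thm:main}. The lower bounds in $k$ and $\delta$ concern blind algorithms only. It would be interesting to know whether a measurement adapted to the task removes the middle term of \eqref{eq:copies}.

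\section{Methods}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:gauss} describes the measurement and proves Theorem~\ref{thm:gauss}. Section~\ref{sec:decision} treats decision and estimation tasks, and Section~\ref{sec:general} treats general tasks. The lower bounds are proved in Appendix~\ref{app}.

\subsection{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|_p$ for Schatten norms, $|\cdot|$ for the Euclidean norm, and $X^\circ=X-\Tr[X]\,\dI/d$. Note that $\|X^\circ\|_1\le2\|X\|_1$. Let $\gamma$ be the law of $g$, normalized by $\E|g_{ij}|^2=1$.

\paragraph{Gaussian estimates.}
We have $\E\|g\|_\infty\le C\sqrt d$. If $h,h_1,\dots,h_K\ge0$ are $\ell$-Lipschitz for $\|\cdot\|_2$ and $t\ge1$, Gaussian concentration~\cite{Vershynin} gives
\begin{equation}\label{eq:conc}
\big(\E\,h(g)^t\big)^{1/t}\le\E\,h(g)+C\ell\sqrt t,\qquad
\E\max_jh_j(g)\le\max_j\E\,h_j(g)+C\ell\sqrt{\log K}.
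\end{equation}
For Hermitian $K\times K$ matrices $B_a$ and independent real standard Gaussians $g_a$, the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp} states
\begin{equation}\label{eq:khin}
\E\Big\|\sum_ag_aB_a\Big\|_\infty\le\sqrt{2\log(2K)}\;\Big\|\sum_aB_a^2\Big\|_\infty^{1/2}.
\end{equation}
For Hermitian $O$ we will use the elementary relations
\begin{equation}\label{eq:var}
\E\,\big(\Tr[O(Yg^\dagger+gY^\dagger)]\big)^2=2\|OY\|_2^2,\qquad\|Yg^\dagger+gY^\dagger\|_1\le2\|Y\|_2\|g\|_2.
\end{equation}

\paragraph{The symmetric subspace.}
Let $A\cong R\cong\mathbb C^d$, and let $\Pi_m$ project onto $\mathrm{Sym}^m(A\otimes R)$. Every permutation invariant state on $A^{\otimes m}$ has a purification in this subspace \cite[Lemma II.5]{CKMR}. Under $U(d)\times U(d)$, the subspace decomposes without multiplicity as $\bigoplus_\lambda V_\lambda\otimes V_\lambda$, where $V_\lambda$ ranges over the irreducible representations occurring in $A^{\otimes m}$~\cite{GW}. For a matrix $Z$ put $\ket Z=\sum_{ij}Z_{ij}\ket i_A\ket j_R$, so that $\Tr_R\proj Z=ZZ^\dagger$. Wick's formula and the coset decomposition of the symmetric group give
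\begin{equation}\label{eq:wick}
\E\,\proj g^{\otimes m}=m!\,\Pi_m,\qquad(m+1)\Pi_{m+1}=\Big(\dI+\sum_{j\le m}\mathrm{SWAP}_{j,m+1}\Big)(\Pi_m\otimes\dI).
\end{equation}

\subsection{Gaussian symmetrization}\label{sec:gauss}

The operator $\Omega_m=\E\,(gg^\dagger)^{\otimes m}$ is positive definite, and it commutes with permutations and with all $U^{\otimes m}$. By Schur--Weyl duality it is a combination of the isotypic projectors of $A^{\otimes m}$, so it commutes with every $Z^{\otimes m}$. Hence
\[
\mathsf M_m(\mathrm dZ)=\Omega_m^{-1}(ZZ^\dagger)^{\otimes m}\,\gamma(\mathrm dZ)
\]
is a POVM on $A^{\otimes m}$. We record only $G=ZZ^\dagger$.

\begin{algorithm}[ht]
\caption{Blind estimation of the test state}\label{alg}
\begin{enumerate}
\item Draw $m$ from the binomial distribution $\mathrm{Bin}(N,1/2)$ conditioned on $m\le N/2$.
\item Measure $A_1\cdots A_m$ with $\mathsf M_m$ and obtain $G$.
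\item Set $c=(m,G)$ and $\widehat X=(G-d\,\dI)/(N-m)$.
\item Return $c$ and a prediction $p$ computed from $\widehat X$, possibly with fresh randomness.
\end{enumerate}
\end{algorithm}

For the analysis we use the heterodyne POVM $\mathsf H_m(\mathrm dZ)=\frac1{m!}\proj Z^{\otimes m}\gamma(\mathrm dZ)$ on $\mathrm{Sym}^m(A\otimes R)$.

\begin{lemma}[cf.~\cite{PSTW}]\label{lem:meas}
For every event $\mathcal E$ determined by $ZZ^\dagger$, we have $\mathsf H_m(\mathcal E)=(\mathsf M_m(\mathcal E)\otimes\dI)\Pi_m$. If $\mathsf M_m$ is applied to a permutation invariant state with one-system marginal $\tau$, then $\E\,G=d\,\dI+m\tau$.
\end{lemma}

\begin{proof}
Let $U$ be Haar random. The operator $\frac1{m!}\E\proj U^{\otimes m}$ is supported on the symmetric subspace and is invariant under $U(d)\times U(d)$. By Schur's lemma it equals $(W\otimes\dI)\Pi_m$, with $W$ a combination of the isotypic projectors of $A^{\otimes m}$. Since $\ket{ZU}=(Z\otimes\dI)\ket U$,
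\[
\frac1{m!}\,\E_U\proj{ZU}^{\otimes m}=\big(W(ZZ^\dagger)^{\otimes m}\otimes\dI\big)\Pi_m.
\]
Both $\gamma$ and $\mathcal E$ are invariant under $Z\mapsto ZU$. Integrating over all $Z$ gives $\Pi_m=(W\Omega_m\otimes\dI)\Pi_m$, so $W=\Omega_m^{-1}$. Integrating over $\mathcal E$ then gives the first claim.

For the second claim we may therefore apply $\mathsf H_m$ to a symmetric purification $\Psi$. By \eqref{eq:wick},
\[
\E\,\proj Z=(m+1)\Tr_{1\cdots m}\big[\Pi_{m+1}(\Psi\otimes\dI)\big]=\dI_{AR}+m\,\Psi^{A_1R_1}.
\]
Now trace out $R$.
\end{proof}

The next lemma is the heart of the argument. However entangled the input is, the discrepancy between two random halves is exactly a mixture of centered Gaussians.

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $\rho$ be permutation invariant and $m\sim\mathrm{Bin}(N,1/2)$. Measure the first $m$ systems with $\mathsf M_m$ and the others with $\mathsf M_{N-m}$, obtaining $G$ and $G'$. Then $G-G'$ has the law of
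\[
Sg^\dagger+gS^\dagger,
\]
where $S$ is independent of $g$ and has a density $q$ with respect to $\gamma$ satisfying $\int q^2\,\mathrm d\gamma\le4^N$.
\end{lemma}

\begin{proof}
Let $\ket\Psi$ be a symmetric purification of $\rho$. It is fixed by $\Pi_m\otimes\Pi_{N-m}$. By Lemma~\ref{lem:meas} we may thus take $(G,G')=(ZZ^\dagger,Z'Z'^\dagger)$, where $(Z,Z')$ is the outcome of $\mathsf H_m\otimes\mathsf H_{N-m}$ on $\Psi$. Put $a_m=(\bra Z^{\otimes m}\otimes\bra{Z'}^{\otimes(N-m)})\ket\Psi$. After averaging over $m$, the density of $(Z,Z')$ with respect to $\gamma\otimes\gamma$ is
\begin{equation}\label{eq:density}
\frac1{2^NN!}\sum_{m=0}^N\binom Nm^2|a_m|^2.
\end{equation}

Define $q(S)=|\bra S^{\otimes N}\ket\Psi|^2/N!$, which is a probability density by \eqref{eq:wick}. Draw $S$ from it and $g$ independently, and set $Z=(S+g)/\sqrt2$ and $Z'=(S-g)/\sqrt2$. This rotation preserves $\gamma\otimes\gamma$. By the symmetry of $\Psi$, the new pair has density
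\[
q\Big(\frac{Z+Z'}{\sqrt2}\Big)=\frac1{2^NN!}\,\bigg|\sum_{m=0}^N\binom Nma_m\bigg|^2.
\]
Multiplying $Z$ by $e^{i\varphi}$ multiplies $a_m$ by $e^{-im\varphi}$. A uniformly random phase therefore turns this density into \eqref{eq:density}, and it leaves $ZZ^\dagger$ unchanged. Hence $G-G'$ has the law of $ZZ^\dagger-Z'Z'^\dagger=Sg^\dagger+gS^\dagger$. Finally, \eqref{eq:wick} gives
\[
\int q^2\,\mathrm d\gamma=\frac{(2N)!}{(N!)^2}\,\bra\Psi^{\otimes2}\Pi_{2N}\ket\Psi^{\otimes2}\le4^N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Imagine that the $N-m$ untouched systems are measured at the very end with $\mathsf M_{N-m}$, giving $G'$. Given $(c,p,\omega)$, their state is permutation invariant with marginal $\xi$. Lemma~\ref{lem:meas} therefore yields
\[
\widehat X-\xi=\frac{\E[G-G'\mid c,p,\omega]}{N-m}.
\]
The measurement of $E$ does not affect the law of $(m,G,G')$. Also $N-m\ge N/2$, and the event on which Algorithm~\ref{alg} conditions $m$ has probability at least $1/2$. Jensen's inequality and Lemma~\ref{lem:sym} give
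\[
\E\|\widehat X-\xi\|^t\le2\,(2/N)^t\;\E\|Sg^\dagger+gS^\dagger\|^t.
\]
For fixed $S$, the seminorm on the right has mean $w(S)$ and is $2\|S\|_2$-Lipschitz in $g$, by \eqref{eq:var}. By \eqref{eq:conc} and Minkowski's inequality,
\begin{equation}\label{eq:mid}
\big(\E\|\widehat X-\xi\|^t\big)^{1/t}\le\frac4N\Big[\big(\E\,w(S)^t\big)^{1/t}+C\sqrt t\,\big(\E\|S\|_2^t\big)^{1/t}\Big].
\end{equation}
Let $h\ge0$ be $\ell$-Lipschitz. Cauchy--Schwarz gives $\E\,h(S)^N\le2^N(\E\,h(g)^{2N})^{1/2}$. Since $t\le N$, \eqref{eq:conc} implies
\[
\big(\E\,h(S)^t\big)^{1/t}\le2\,\E\,h(g)+C\ell\sqrt N.
\]
The function $w$ is a seminorm, so it is $w_1$-Lipschitz, and for $h=w$ this bound is $2w_2+Cw_1\sqrt N$. For $h=\|\cdot\|_2$ it is at most $C\sqrt{N+d^2}$. Substituting both into \eqref{eq:mid} proves the theorem.
\end{proof}

\subsection{Decision and estimation tasks in the non-i.i.d.\ setting}\label{sec:decision}

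The outcome probabilities of $\cA$ are polynomials of degree $k$ in the state. After slight depolarization, their derivatives at all states are encoded in one linear map of small matrix variance. This leads to the seminorm that we need.

\begin{lemma}\label{lem:norm}
Let $0\le F_1,\dots,F_L\le\dI$ act on $A^{\otimes k}$, let $P_i(\sigma)=\Tr[F_i\sigma^{\otimes k}]$, and let $0<\theta<1$. Put $B=2d\sqrt{\theta k\log(2Ld^k)}$. There is a seminorm $\|\cdot\|_\star\le\|\cdot\|_1$ with the following properties.
\begin{enumerate}
\item[(i)] If two states satisfy $\|\zeta-\zeta'\|_\star<\theta/4$, then there are states $\sigma,\sigma'$ with $\|\sigma-\zeta\|_1\le3\theta$, $\|\sigma'-\zeta'\|_1\le3\theta$ and $\max_i|P_i(\sigma)-P_i(\sigma')|\le1/4$.
\item[(ii)] Its widths satisfy $w_1\le3\sqrt B$ and $w_2\le CB$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J\subseteq\{1,\dots,k\}$ contain each index independently with probability $\theta$. Let $\cT_J(M)=d^{-|J|}\,\dI_J\otimes\Tr_JM$, and write $X_j$ for $X$ acting on system $j$. For Hermitian $X$ define
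\[
\Phi_i(X)=\frac d\theta\;\E_J\,\cT_J\Big(F_i\sum_{j\in J}X^\circ_j\Big),\qquad\Phi(X)=\bigoplus_{i=1}^L\Phi_i(X).
\]
These matrices are Hermitian, because $\Tr_J$ is cyclic for operators acting on $J$. Our seminorm is
\[
\|X\|_\star=\inf_{H=H^\dagger}\big\{\|H\|_1+\theta\,\|\Phi(X-H)\|_\infty\big\}.
\]

\emph{Proof of (i).} Let $\cN(\tau)=(1-\theta)\tau+\theta\,\dI/d$. For a state $\tau$ and traceless $X$,
\[
(\cN(\tau)+sX)^{\otimes k}=\E_J\Big[\tau^{\otimes J^c}\otimes\Big(\frac{\dI}{d}+\frac{sX}\theta\Big)^{\otimes J}\Big].
\]
So the derivative of $P_i$ at $\cN(\tau)$ in the direction $X$ is $\Tr[\Phi_i(X)\tau^{\otimes k}]$. Integrating along a segment, we get for all states $\tau,\tau'$
\begin{equation}\label{eq:lip}
|P_i(\cN(\tau))-P_i(\cN(\tau'))|\le\|\Phi(\tau-\tau')\|_\infty.
\end{equation}
By assumption there is $H$ with $\|H\|_1<\theta/4$ and $\|\Phi(\zeta-\zeta'-H^\circ)\|_\infty<1/4$. Write $H^\circ=H_+-H_-$ in positive and negative parts. These have the same trace $y\le\|H\|_1$. The states
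\[
\tau=\frac{\zeta+H_-}{1+y},\qquad\tau'=\frac{\zeta'+H_+}{1+y}
\]
satisfy $\tau-\tau'=(\zeta-\zeta'-H^\circ)/(1+y)$. Take $\sigma=\cN(\tau)$ and $\sigma'=\cN(\tau')$. They lie within $2\theta+2y\le3\theta$ of $\zeta$ and $\zeta'$, respectively, and \eqref{eq:lip} proves (i).

\emph{Proof of (ii).} Let $(T_a)$ be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian matrices. For $J\ne\emptyset$, the operators $u_a=\sqrt{d/|J|}\sum_{j\in J}(T_a)_j$ are orthonormal for the normalized trace on the systems in $J$. Complete them to a Hermitian orthonormal basis and expand $F_i$ in it, with coefficients acting on $J^c$. The squares of the coefficients sum to $\cT_J(F_i^2)$, so
\[
\sum_a\cT_J(F_iu_a)^2\le\cT_J(F_i^2)\le\dI.
\]
Operator convexity of the square now gives
\[
\sum_a\Phi_i(T_a)^2\le\frac{d^2}{\theta^2}\,\E\Big[\frac{|J|}d\Big]\,\dI=\frac{kd}\theta\,\dI.
\]
The traceless part of $g+g^\dagger$ has the law of $\sqrt2\sum_ag_aT_a$. Hence \eqref{eq:khin}, in dimension $Ld^k$, yields $\theta\,\E\|\Phi(g+g^\dagger)\|_\infty\le B/\sqrt d$.

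By \eqref{eq:var}, the covariance of $Yg^\dagger+gY^\dagger$ is dominated by that of $\|Y\|_\infty(g+g^\dagger)$. The latter Gaussian is thus distributed as the former plus an independent centered Gaussian. Jensen's inequality gives
\begin{equation}\label{eq:light}
w(Y)\le\|Y\|_\infty\,B/\sqrt d.
\end{equation}
Averaging over $Y=g'$ shows $w_2\le CB$.

For $w_1$, let $\|Y\|_2\le1$ and $r=\min\{d,\lfloor B/d\rfloor\}$, and let $Q$ project onto the top $r$ right singular vectors of $Y$. On this part we use the trace norm:
\[
w(YQ)\le2\,\E\|YQg^\dagger\|_1\le2\,\E\|gQ\|_2\le2\sqrt{rd}\le2\sqrt B.
\]
The remainder $Y(\dI-Q)$ vanishes if $r=d$. Otherwise its operator norm is at most $(r+1)^{-1/2}\le\sqrt{d/B}$, so \eqref{eq:light} bounds its width by $\sqrt B$. Adding the two parts gives $w_1\le3\sqrt B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Below we choose $L\le2d^k$ events for the output of $\cA$, and apply Lemma~\ref{lem:norm} to their POVM elements. Then $B\le4kd\sqrt{\theta\log d}$. The learner runs Algorithm~\ref{alg} and forms the region
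\[
\cR=\{\zeta\text{ a state}:\ \|\zeta-\widehat X\|_\star\le\theta/10\}.
\]
Any two states in $\cR$ satisfy the hypothesis of Lemma~\ref{lem:norm}(i). We claim that
\begin{equation}\label{eq:region}
N\ge Ckd\sqrt{\log d}/\theta^{3/2}\quad\Longrightarrow\quad\bP[\xi\notin\cR]\le3e^{-t},\qquad t=\theta^2\Neff/C.
\end{equation}
This is trivial for $t<1$. Otherwise $1\le t\le N$ and $B/N\le4\theta^2/C$. For large $C$, Theorem~\ref{thm:gauss} and Lemma~\ref{lem:norm}(ii) bound $(\E\|\widehat X-\xi\|_\star^t)^{1/t}$ by $\theta/(10e)$, and Markov's inequality gives \eqref{eq:region}.

Set $\theta=\eps/6$. It remains to choose the events, and to find one prediction that is correct for \emph{every} state in $\cR$. If $\cR$ is empty the prediction is arbitrary. (The choices below become measurable if $\widehat X$ is first rounded to a fine countable grid, for which the constants leave room.)

\emph{Decision tasks.} Let $F_p$ be the POVM element of the answer $p$, for each label $p$ attained by $f$. Each has trace at least $2/3$, so there are at most $\frac32d^k$ labels. Call a state \emph{$p$-interior} if all states within distance $\eps$ of it are in the promise and have label $p$.

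The open sets $\{P_p>1/2\}$ are disjoint, and a promised state with label $p$ lies in the $p$-th one. Since balls are connected, a ball contained in the promise carries only one label. So a state that is not interior lies within $\eps$ of a state outside the promise, and every answer is correct for it at precision $\eps$.

Suppose $\cR$ contained a $p$-interior state and a $p'$-interior state with $p\ne p'$. Lemma~\ref{lem:norm}(i) would give states $\sigma,\sigma'$ with labels $p,p'$ and $|P_p(\sigma)-P_p(\sigma')|\le1/4$. This contradicts $P_p(\sigma)\ge2/3$ and $P_p(\sigma')\le1/3$. The learner returns the common label of the interior states in $\cR$, or any label if there are none.

\emph{Estimation tasks.} Take a maximal family $p_1,\dots,p_L$ of values of $f$ at pairwise distances greater than $2\eps$. The $\eps$-balls around them are disjoint and have POVM elements of trace at least $2/3$, so again $L\le\frac32d^k$. Let $F_i$ be the POVM element of the event $\dist(p,p_i)\le3.5\eps$. The learner picks any $\zeta'\in\cR$ and returns a point $p_i$ within $2\eps$ of $f(\zeta')$.

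Let $\zeta\in\cR$, and take $\sigma,\sigma'$ from Lemma~\ref{lem:norm}(i). As $f$ is $1$-Lipschitz and $3\theta=\eps/2$, we have $\dist(f(\sigma'),p_i)\le2.5\eps$. Thus $P_i(\sigma')\ge2/3$, and so $P_i(\sigma)>1/3$. Consequently some output of $\cA$ is both within $\eps$ of $f(\sigma)$ and within $3.5\eps$ of $p_i$. It follows that $\dist(f(\zeta),p_i)\le0.5\eps+\eps+3.5\eps=5\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Use the same events and \eqref{eq:region}, with $\theta=1/(100k)$. Each $P_i$ is $(k/2)$-Lipschitz in trace norm. Lemma~\ref{lem:norm}(i) therefore gives
\[
|P_i(\zeta)-P_i(\zeta')|\le\tfrac14+3k\theta<\tfrac13\qquad\text{for all }\zeta,\zeta'\in\cR.
\]
For a decision task, all promised states in $\cR$ then have the same label, which the learner returns. For an estimation task, the preceding argument applies with $\sigma=\zeta$ and $\sigma'=\zeta'$, and needs no regularity of $f$.
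\end{proof}

\begin{remark}\label{rem:many}
To solve $M$ tasks at once, put the events of all of them into one seminorm. Then $L\le2Md^k$, and for $M\le d^k$ only the constant in \eqref{eq:region} changes.
\end{remark}

\subsection{General tasks in the non-i.i.d.\ setting}\label{sec:general}

Given a seminorm, the learner now takes a state $\widehat\sigma$ closest to $\widehat X$, and samples $p$ from the distribution $\cA(\widehat\sigma^{\otimes k})$ by classical computation. Then $\|\widehat\sigma-\xi\|\le2\|\widehat X-\xi\|$. Given $c$, the prediction is independent of the source, so $\xi=\rho^{A_N}_c$ does not depend on $p$. This is why robustness can be dropped.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Define
\[
\|X\|_\cA=\max_{1\le j\le k}\ \sup_{\tau_i}\ \big\|\cA(\tau_1\otimes\cdots\otimes\tau_{j-1}\otimes X\otimes\tau_{j+1}\otimes\cdots\otimes\tau_k)\big\|_1\le\|X\|_1.
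\]
Here the $\tau_i$ range over states, or equivalently over pure states, and the norm of a signed measure is its total mass in absolute value. Telescoping gives $\|\cA(\widehat\sigma^{\otimes k})-\cA(\xi^{\otimes k})\|_1\le k\|\widehat\sigma-\xi\|_\cA$. By Theorem~\ref{thm:gauss} with $t=1$, and $w_2\le dw_1$,
\[
\delta_\cB(N,\rho,\eps)\le\delta_\cA(k,\eps)+k\,\E\|\widehat X-\xi\|_\cA\le\delta_\cA(k,\eps)+\frac{Ck(w_1+1)}{\sqrt{\Neff}}.
\]
We have $w_1\le2d$ by \eqref{eq:var}. It remains to prove $w_1\le C\sqrt{kd\log(2k)}$.

The pure states have a $1/(2k)$-net in trace norm with at most $(9k)^{2d}$ elements. Moving one $\tau_i$ to the net changes the expression in the supremum by at most $\|X\|_\cA/(2k)$, as one sees by splitting the difference into positive and negative parts. Hence $\|X\|_\cA\le2\max_M\|M(X)\|_1$, where $M$ ranges over at most $k(9k)^{2dk}$ POVMs on a single system.

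Write such a POVM as $M_x\,\nu(\mathrm dx)$, where each $M_x$ is a state and $\nu$ has total mass $d$. Let $\|Y\|_2\le1$. Using \eqref{eq:var}, $M_x^2\le M_x$ and Cauchy--Schwarz,
\[
\E\|M(Yg^\dagger+gY^\dagger)\|_1\le\int\sqrt{2\Tr[M_xYY^\dagger]}\;\nu(\mathrm dx)\le\sqrt{2d}.
\]
Each of these functions of $g$ is $2$-Lipschitz. The second inequality in \eqref{eq:conc} gives the desired bound on $w_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Use the trace norm, for which $w_1\le2d$ and $w_2\le2d^2$. For $N\ge Cd^2/\eps^2$ we have $\Neff\ge N/2$. As in the proof of \eqref{eq:region}, Theorem~\ref{thm:gauss} and Markov's inequality give
\[
\bP\big[\|\widehat\sigma-\xi\|_1>\eps\big]\le3e^{-\eps^2N/C}.
\]
Moreover $(p,\widehat\sigma)\in\Succ_\eps$ except with probability $\delta_\cA(k,\eps)$. Robustness completes the proof.
\end{proof}

\appendix
\section{Lower bounds}\label{app}

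Let $d=2s$ be large. We write $P_V$ for the projector onto a subspace $V$.

We use a standard Dvoretzky-type construction. For some absolute $a\in(0,1]$ and every $r\le s$, there are Hermitian $s\times s$ matrices $H_1,\dots,H_r$ such that $H_x=\sum_ix_iH_i$ satisfies
\begin{equation}\label{eq:flat}
\|H_x\|_\infty\le|x|,\qquad\tfrac1s\Tr H_x^2\ge a|x|^2\qquad(x\in\mathbb R^r).
\end{equation}
Indeed, take independent GUE matrices with entries of variance $1/s$. For a unit vector $x$, the matrix $H_x$ is again GUE. So $\|H_x\|_\infty\le C$ and $|\frac1s\Tr H_x^2-1|\le\frac14$, except with probability $e^{-10s}$. A union bound over a $\frac14$-net of size $9^r$ extends these bounds to the whole sphere, with $2C$ and $\frac12$ in place of $C$ and $\frac14$. Rescaling gives \eqref{eq:flat}.

We fix $\eps_0=a/100$, and take $k_0$ large in terms of $\eps_0$.

\subsection{Linear dependence on the dimension}

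\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The purity $\Tr\sigma^2$ is $1$-Lipschitz, and swap tests estimate it from $O(\eps_0^{-2})$ copies. Let $\rho$ be the Haar average of $\proj\psi^{\otimes N}$. Correctness on each of these i.i.d.\ inputs forces $p\ge1-5\eps_0$ with probability at least $2/3$.

The state $\rho$ is proportional to the projector onto $\mathrm{Sym}^N(\mathbb C^d)$. By the second identity in \eqref{eq:wick}, which holds over any space, its test state has the form $(\dI+(N-1)\tau)/(d+N-1)$ for a state $\tau$. This has purity at most $N/d$. Correctness on $\rho$ thus forces $p\le N/d+5\eps_0$ with probability at least $2/3$. The two events intersect, so $N\ge d/2$.
\end{proof}

\subsection{Sources that reveal little to a blind measurement}

Fix $\kappa\in(0,1/16]$ and let $\ell=\lceil N/(\kappa s)\rceil$. For an $s$-dimensional subspace $V\subset\mathbb C^d$, let $\ket V\in(\mathbb C^d)^{\otimes s}$ be its Slater determinant. Let $\rho_V$ be obtained by shuffling the $\ell s$ systems of $\ket V^{\otimes\ell}$ and keeping the first $N$.

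\begin{lemma}\label{lem:slater}
Fix any measurement on $A_1\cdots A_{N-1}$.
\begin{enumerate}
\item[(i)] On input $\rho_V$, every test state satisfies $(1-\kappa)\xi\le P_V/s$. In particular $\|\xi-P_V/s\|_1\le2\kappa$.
\item[(ii)] Let $V$ be Haar random, and let $\Lambda_V(o)$ be the density of the outcome on input $\rho_V$ relative to its average law. Then $\E_V\Lambda_V(o)^2\le K$ for almost every $o$, where $\log K=O_\kappa((1+\Neff)\log d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All $\ell s$ systems are supported on $V$, and for each unit vector $v\in V$ the observable $\sum_j\proj v_j$ equals $\ell$ with certainty. Hence its partial sum over the $\ell s-N+1\ge(1-\kappa)\ell s$ unmeasured systems is at most $\ell$, also after conditioning. By permutation invariance, $\bra v\xi\ket v\le1/((1-\kappa)s)$.

(ii) The vectors $\ket V^{\otimes\ell}$ span the irreducible representation of $U(d)$ whose Young diagram has $s$ rows of length $\ell$. By Weyl's formula its dimension is $D_\ell=\prod_{i,j\le s}(\ell+h_{ij})/h_{ij}$, where $h_{ij}=i+j-1$. By Schur's lemma, $\E\proj V^{\otimes\ell}$ is the maximally mixed state on it. The measurement induces a POVM on this space, so $\Lambda_V(o)=D_\ell\Tr[\tau_o\proj V^{\otimes\ell}]$ for a state $\tau_o$. Squaring, and using the same facts for $2\ell$,
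\[
\E_V\Lambda_V(o)^2\le K:=\frac{D_\ell^2}{D_{2\ell}}=\prod_{i,j\le s}\Big(1+\frac{\ell^2}{h_{ij}(2\ell+h_{ij})}\Big).
\]
Each value $h<d$ occurs at most $h$ times among the $h_{ij}$. Therefore
\[
\log K\le\sum_{h=1}^{d-1}\frac{\ell^2}{2\ell+h}\le\min\{\ell^2\log d,\ \ell d/2\}.
\]
Use the first bound for $N\le d^2$ and the second for $N>d^2$.
\end{proof}

By Jensen's inequality, (ii) gives $I(V:o)\le\log K$. Consider any family of subspaces $V_x$ indexed by a uniform $x\in\{\pm1\}^r$, and rotate the whole family by a Haar random $U$. Then $I(x:o\mid U)\le I(UV_x:o)\le\log K$. So for some fixed rotation, every post-processing $(c,p)$ of $o$ satisfies
\begin{equation}\label{eq:info}
\E\,\big|\E[x\mid c,p]\big|^2\le2I(x:c,p)\le2\log K.
\end{equation}
The first inequality is Pinsker's, summed over the independent bits. In the proofs below we rotate the task along with the family, and suppress the rotation from the notation.

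\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\kappa=a/16$. By part (a), $\Neff\ge1/5$, so $\log(8K)\le C\Neff\log d$.

\emph{Dependence on $\delta$.} The task $f(\sigma)=\Tr[P_V\sigma]$ needs only $O(\eps_0^{-2})$ i.i.d.\ copies. On $\rho_V$ we have $f(\xi)=1$. If $\Tr[P_VP_{V'}]\le3s/4$, then $f(\xi)\le7/8$ on $\rho_{V'}$, and the correct answers for the two inputs are disjoint. For such a pair, $2\delta\ge\E_o\min\{\Lambda_V(o),\Lambda_{V'}(o)\}$, where $o$ follows its average law.

Let $V,V'$ be independent and Haar random. On $U(d)$, an $L$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-du^2/(CL^2)}$~\cite{MM}. The function $\frac1s\Tr[P_VUP_VU^\dagger]$ has mean $1/2$ and $L=2/\sqrt s$. So the condition on the pair fails with probability at most $e^{-d^2/C}$. For fixed $o$, Cauchy--Schwarz and $\min\{y,K\}\ge y-y^2/(4K)$ give
\[
\E\min\{\Lambda_V,\Lambda_{V'}\}\ge\int_0^K\bP[\Lambda_V>u]^2\,\mathrm du\ge\frac{(\E\min\{\Lambda_V,K\})^2}K\ge\frac1{2K}.
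\]
Thus $2\delta\ge1/(2K)-e^{-d^2/C}$. Either $\delta\ge1/(8K)$, or $d^2\le C\log(4K)$. In the second case $N\le\max\{d^2,2\Neff\}\le C\Neff\log d$, and i.i.d.\ coins of biases $1/4$ and $3/4$ show that $2\delta\ge4^{-N}$. In both cases $\log(1/\delta)\le C\Neff\log d$.

\emph{Dependence on $k$.} Let $r=\min\{s,\lfloor\eps_0^4k^2/100\rfloor\}$ and take the matrices in \eqref{eq:flat}. With Pauli matrices $\mathsf X,\mathsf Z$, put $O_i=\mathsf Z\otimes H_i$, $v(\sigma)=(\Tr[O_i\sigma])_{i\le r}$ and $f(\sigma)=|v(\sigma)|$. By \eqref{eq:flat}, $f$ is $1$-Lipschitz and at most $1$.

On $k$ i.i.d.\ copies, measure the average of $\sum_iO_i\otimes O_i$ over all pairs of copies. Its mean is $f^2$. In its second moment, two disjoint pairs contribute $f^4$. Two pairs sharing one copy contribute $\Tr[\sigma(\sum_iv_iO_i)^2]\le1$. Two equal pairs contribute $\sum_{ij}\Tr[\sigma O_iO_j]^2\le4r$, because the positive matrix $(\Tr[\sigma O_iO_j])_{ij}$ has norm at most $2$ by \eqref{eq:flat}. The variance is therefore at most $4/k+16r/k^2\le\eps_0^4/3$. By Chebyshev's inequality, the square root of the positive part of the outcome is within $\eps_0$ of $f$ with probability at least $2/3$.

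For $x\in\{\pm1\}^r$ write $H=H_{x/\sqrt r}$. Let $V_x$ be the $+1$ eigenspace of the traceless reflection $\mathsf Z\otimes H+\mathsf X\otimes\sqrt{\dI-H^2}$. Then $v(P_{V_x}/s)=Tx/\sqrt r$, where $T_{ij}=\frac1s\Tr[H_iH_j]$ satisfies $a\dI\le T\le\dI$. By Lemma~\ref{lem:slater}(i), correctness on $\rho_{V_x}$ forces $p\ge a-2\kappa-5\eps_0\ge3a/4$ with probability at least $2/3$.

On the mixture $\E_x\rho_{V_x}$, the test state is the posterior average of the test states for the individual $x$. Hence $f(\xi)\le|\E[x\mid c,p]|/\sqrt r+2\kappa$. Correctness on the mixture then gives $|\E[x\mid c,p]|\ge a\sqrt r/2$ with probability at least $1/3$. By \eqref{eq:info}, $\log K\ge a^2r/24$.
\end{proof}

\subsection{A task that is not robust}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Label a basis by $y=(i,b)$ with $i\le s$ and $b=\pm1$, and put $\sigma(y)=\bra y\sigma\ket y$. Define
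\[
\mathrm{Lo}(\sigma)=\{y:\sigma(y)<0.9/s\},\qquad\mathrm{Hi}(\sigma)=\{y:\sigma(y)\ge0.6/s\}.
\]
The prediction is a label $y$. It is wrong if it lies in one of these two sets and that set has $\sigma$-weight at most $\alpha/2$. Measuring one copy in the basis errs with probability at most $\alpha$.

Take $\kappa=\alpha/18$ and $V_x=\mathrm{span}\{\ket{i,x_i}:i\le s\}$ for $x\in\{\pm1\}^s$. Let $\rho_x$ be either $\rho_{V_x}$ or $(P_{V_x}/s)^{\otimes N}$. In both cases the test state $\xi_x$ obeys Lemma~\ref{lem:slater}(i). So at most $10\kappa s$ of the labels $(i,x_i)$ lie in $\mathrm{Lo}(\xi_x)$, and this set has weight at most $9\kappa=\alpha/2$. An algorithm with error $1/5$ must therefore return $y$ with $\xi_x(y)\ge0.9/s$ with probability at least $4/5$.

Now run it on $\E_x\rho_x$, whose test state is $\xi=\E[\xi_x\mid c,y]$. By Markov's inequality, with probability at least $2/5$ the event $\xi_x(y)\ge0.9/s$ has posterior probability at least $2/3$. In that case $y\in\mathrm{Hi}(\xi)$. The error on the mixture is at most $1/5$, so $\mathrm{Hi}(\xi)$ has weight greater than $\alpha/2$ with probability at least $1/5$. We have
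\[
\xi(i,b)\le\frac{\bP[x_i=b\mid c,y]}{(1-\kappa)s}\le\frac2s.
\]
Thus on this event $\mathrm{Hi}(\xi)$ has at least $\alpha s/4$ elements $(i,b)$, each with $\bP[x_i=b\mid c,y]\ge0.55$. It follows that $\E|\E[x\mid c,y]|^2\ge\alpha s/2000$, and so $I(x:c,y)\ge\alpha s/4000$.

For $\rho_x=(P_{V_x}/s)^{\otimes N}$, Holevo's bound gives $I(x:c,y)\le N\log2$ for every measurement. Hence $N=\Omega(d)$. For $\rho_x=\rho_{V_x}$ and a measurement that serves all rotations of the task, \eqref{eq:info} gives $(1+\Neff)\log d=\Omega(d)$. Since $N\ge d\sqrt{\Neff}$, we conclude that $N=\Omega(d^{3/2}/\sqrt{\log d})$.
\end{proof}

\end{document}
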